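\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\swapnumbers
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\act}{\mathcal{A}}
\allowdisplaybreaks

\begin{document}
\parindent 0cm
\parskip 1ex

\title{Self-sustained Rounding Noise in Seasonal and Spatial Mean-preserving Rounding Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A mean-preserving rounding autoregression has two sources of randomness, the innovations and the rounding. We ask whether the second can keep itself going when the first is taken away. The question is answered for the multiplicative model with coefficients $a$, $b$ and $-ab$, where $|a|,|b|<1$, both as a seasonal time series and as a planar random field. If $|a|+|b|+|ab|<1$, the rounding noise vanishes with the innovations. If $|a|$ and $|b|$ are sufficiently close to one, it sustains itself, although the linear recursion is stable. For a long period~$s$, a single unit shock then persists for at least $e^{cs}$ steps with high probability, and innovations that give mass $e^{-cs}$ to each of two adjacent integers suffice to keep the variance large. In the same parameter range, the planar model has a non-degenerate stationary solution without any innovations. For finite-variance innovations that charge two adjacent integers, its stationary law is unique, but no stationary solution is causal. The proofs combine a branching system of level lines with a resampling argument that takes the place of monotonicity.
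\end{abstract}

\section{Introduction}
\label{sec:intro}
Rounding a linear predictor is a simple way to obtain an autoregression with values in~$\bbz$, see \citet{kachour09}. If the rounding is randomized so as to preserve the mean, as in \citet{liu13}, the conditional mean stays linear. On this basis, \citet{weisszhu24} developed the mean-preserving rounded ARMA models, whose autoregressive members are called MRAR models. They established stationarity under the usual root condition, for innovations with full support. They also showed that rounding enters the variance formula by adding a number $m\in[0,1/4]$ to the innovations' variance. This is a small correction if the innovations are widely dispersed. If the innovations are rarely different from zero, however, the bound leaves open whether $m$ is small as well.

The difficulty is a feedback loop. A predictor that equals zero is not rounded at all, so rounding noise has to be triggered. Once triggered, it produces non-integer predictors, and these produce further rounding noise. \emph{Can this noise sustain itself in a model whose linear part is stable?}

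Earlier work suggests a negative answer. In signal processing, random rounding is a remedy against self-sustained oscillations, and \citet{liu82} reports that dither suppresses all limit cycles of second-order filter sections. For the heat equation, \citet{croci23} show that stochastic rounding avoids stagnation and reduces the global error. The existence theory of \citet{doukhan07} for nonlinear random fields rests on a contraction, which rules out the feedback in question. Similarly, the thinning-based autoregressive fields surveyed by \citet{silbernagel26} have non-negative coefficients with sum below one, and that survey notes that rounded models have not yet been carried over to random fields. Exponentially long absorption times do occur in \citet{avelin26}, but for a nonlinear rounded system that is driven by a fresh Gaussian matrix at every step. We are not aware of an earlier proof that unbiased rounding alone keeps a stable linear recursion alive.

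We show that this happens in the multiplicative seasonal autoregression of \citet{box70}, which is an MRAR$(s+1)$ model after rounding, and in its planar counterpart, the doubly geometric model of \citet{martin79}. Both models have two coefficients $a,b\in(-1,1)$ and two phases. For $|a|+|b|+|ab|<1$, the rounding noise is a mere by-product of the innovations. For $|a|,|b|$ near one, it persists forever in the plane, and for a time that is at least exponential in the period~$s$ in the seasonal model, with high probability. The variance which it generates exceeds any given bound if $|a|,|b|$ are close enough to one.

Section~\ref{sec:operator} collects the required facts on the rounding operator. The models are defined in Section~\ref{sec:models}, where we also treat their stationary solutions and the contractive phase. Section~\ref{sec:main} contains the main results and explains their proofs, and Section~\ref{sec:concl} lists what remains open. The complete proofs are given in the appendices.

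\section{Mean-preserving Rounding with a Common Dither}
\label{sec:operator}
For $z\in\bbr$, let $\widetilde z=z-\lfloor z\rfloor$, and let $\|z\|$ be the distance from $z$ to the nearest integer. The mean-preserving rounding $\langle z\rangle$ equals $\lfloor z\rfloor+1$ with probability~$\widetilde z$, and $\lfloor z\rfloor$ otherwise. We realize it as $\langle z\rangle=\lfloor z+U\rfloor$, where the \emph{dither} $U$ is uniform on $[0,1)$. Then $\langle -z\rangle$ has the law of $-\langle z\rangle$, and
\begin{equation}
\label{moments}
\e\langle z\rangle=z,\qquad \e|\langle z\rangle|=|z|,\qquad
\tfrac12\|z\|\ \le\ \V\big[\langle z\rangle\big]=\widetilde z\,(1-\widetilde z)\ \le\ \|z\|.
\end{equation}
If two numbers are rounded with the same dither, then
\begin{equation}
\label{difference}
\lfloor z+U\rfloor-\lfloor z'+U\rfloor\ =\ \lfloor z-z'+U^\ast\rfloor
\qquad\text{with } U^\ast=z'+U-\lfloor z'+U\rfloor .
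\end{equation}
Here, $U^\ast$ is uniform for every value of~$z'$, as is familiar from subtractive dithering \citep{schuchman64}. So the difference of the two roundings is a mean-preserving rounding of the difference.

\section{Multiplicative MRAR Models}
\label{sec:models}

\subsection{Model Definition}
We treat two index sets together. In the \emph{seasonal model} with period $s\ge2$, the sites are the times $v\in\bbz$, and $e_1=1$, $e_2=s$. In the \emph{planar model}, the sites are the points $v\in\bbz^2$, ordered componentwise, and $e_1,e_2$ are the unit vectors. In both cases, we put $Q=\{v: v\ge0\}$. For $a,b\in(-1,1)$, the model is
\begin{equation}
\label{model}
X_v=\epsilon_v+\lfloor Z_v(X)+U_v\rfloor,\qquad
Z_v(X)=a\,X_{v-e_1}+b\,X_{v-e_2}-ab\,X_{v-e_1-e_2}.
\end{equation}
Throughout, the innovations $\epsilon_v$ are i.i.d.\ and $\bbz$-valued, with mean $\mu_\epsilon$ and finite variance $\sigma_\epsilon^2$. The dithers $U_v$ are i.i.d.\ and independent of the innovations. We abbreviate
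\begin{gather*}
\delta_1=1-|a|,\qquad \delta_2=1-|b|,\qquad \delta=\max\{\delta_1,\delta_2\},\\
\kappa=\max_{k\in\bbz}\,\min\big\{P(\epsilon_v=k),\,P(\epsilon_v=k+1)\big\}.
\end{gather*}
Thus, $\kappa>0$ means that the innovations charge two adjacent integers. The seasonal model has the autoregressive polynomial $(1-az)(1-bz^s)$, so it always satisfies the root condition of \citet{weisszhu24}.

A \emph{stationary solution} is a strictly stationary family $(X_v,\epsilon_v,U_v)$ that satisfies \eqref{model}, and in which $(\epsilon_v,U_v)$ is independent of $(X_u,\epsilon_u,U_u)_{u\not\ge v}$ for each~$v$. It is \emph{causal} if $X_0$ is a measurable function of $(\epsilon_u,U_u)_{u\le0}$.

Recursion \eqref{model} with $\epsilon\equiv0$ is called the \emph{free recursion}. The \emph{shock response}~$D$ vanishes outside~$Q$, has $D_0=1$, and follows the free recursion on $Q\setminus\{0\}$. In the seasonal model, its \emph{lifetime} is $\tau=\sup\{v: D_v\ne0\}\le\infty$.

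\begin{rem}
\label{rem:diff}
The free recursion matters for all innovation laws. Suppose that two paths $X,X'$ are generated site by site, and that they use the same innovations and dithers from some stage on. By \eqref{difference}, $X-X'$ then follows the free recursion, with dithers that are uniform and independent of everything generated before. In particular, $D$ describes the effect of raising one innovation by one unit.
\end{rem}

\subsection{Stationary Solutions and their Variance}
The \emph{rounding variance} of a stationary solution is $m=\e\big[\widetilde{Z_0}\,(1-\widetilde{Z_0})\big]$, where $Z_0=Z_0(X)$. Formula \eqref{variance} below is the version for \eqref{model} of the variance formula in \citet[Section~3.3]{weisszhu24}.

\begin{thm}
\label{thm:exist}
Let $a,b\in(-1,1)$.
\begin{itemize}
\item[(1)] Both models have a stationary solution. Every stationary solution has the mean $\mu=\mu_\epsilon/\big((1-a)(1-b)\big)$ and the variance
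\begin{equation}
\label{variance}
\V[X_0]\ =\ \frac{\sigma_\epsilon^2+m}{(1-a^2)(1-b^2)}\cdot
\begin{cases}1&\text{(planar)},\\ (1+a^sb)/(1-a^sb)&\text{(seasonal)}.\end{cases}
\end{equation}
\item[(2)] If $\kappa>0$, then $X$ has the same law in all stationary solutions of the planar model.
\end{itemize}
\end{thm}

\subsection{The Contractive Phase}
The next result follows from a standard contraction argument, compare \citet{doukhan07}. It is the benchmark for Section~\ref{sec:main}.

\begin{thm}
\label{thm:contract}
Suppose that $\varrho:=|a|+|b|+|ab|<1$. Then, in both models, every stationary solution is causal, and
$$
m\le\frac{\varrho}{1-\varrho}\,\e|\epsilon_0|,\qquad \sum_v\e|D_v|\le\frac1{1-\varrho}.
$$
In the seasonal model, $P\big(\tau>n(s+1)\big)\le\varrho^{n+1}/(1-\varrho)$ for all $n\in\bbn_0$.
\end{thm}
Theorems~\ref{thm:exist} and~\ref{thm:contract} are proved in Appendix~\ref{app:basic}. If $a=0$ or $b=0$, then $\varrho<1$ always holds. So neither of the two autoregressive factors can sustain rounding noise on its own.

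\section{Self-sustained Rounding Noise}
\label{sec:main}

\subsection{Lifetime of a Single Shock}
The mean of $D$ is the impulse response of the linear model, which is $\e D_{(i,j)}=a^ib^j$ in the planar case. The paths of $D$ need not share this decay.

\begin{thm}
\label{thm:shock}
For each $\gamma\in(0,1)$, there is a $\delta_0>0$ such that the following holds whenever $1-\delta_0\le|a|,|b|<1$.
\begin{itemize}
\item[(1)] In the planar model, $P(D_v\ne0\text{ for infinitely many }v)\ge1-\gamma$.
\item[(2)] In the seasonal model, there are $c>0$ and $s_0$, depending on $a,b,\gamma$, such that $P(\tau\ge e^{cs})\ge1-\gamma$ for all $s\ge s_0$.
\end{itemize}
\end{thm}
Hence, the lifetime is at most of order~$s$ in one part of the stability region, and at least exponential in~$s$ in another. By Remark~\ref{rem:diff}, the same holds for the time that two simulations with common random numbers need to merge after a unit discrepancy, whatever the innovations are.

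\subsection{Variance and Causality}
\begin{thm}
\label{thm:var}
For each $V>0$, there is a $\delta_0>0$ such that the following holds whenever $1-\delta_0\le|a|,|b|<1$.
\begin{itemize}
\item[(1)] In the seasonal model, there are $c>0$ and $s_0$, depending only on $a,b,V$, such that every stationary solution has $\V[X_0]\ge V$, provided that $s\ge s_0$ and $\kappa\ge e^{-cs}$.
\item[(2)] In the planar model with $\kappa>0$, every stationary solution has $\V[X_0]\ge V$, and no stationary solution is causal.
\item[(3)] The planar model with $\epsilon\equiv0$ has, besides $X\equiv0$, a bounded stationary solution with mean zero and $\V[X_0]\ge V$.
\end{itemize}
\end{thm}
Theorems~\ref{thm:shock} and~\ref{thm:var} are proved in Appendices~\ref{app:lines} and~\ref{app:main}. Note that $\delta_0$ does not depend on the innovations, and that the ratio $\delta_1/\delta_2$ is unrestricted.

\begin{exa}
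Fix $a,b$ as in Theorem~\ref{thm:var}, and take Skellam innovations whose two parameters equal $\vartheta\le1/2$. Then $\sigma_\epsilon^2=2\vartheta$ and $\kappa\ge\vartheta e^{-2\vartheta}\ge\vartheta/3$. For $\vartheta=3e^{-cs}$, the variance of the unrounded seasonal autoregression tends to zero exponentially fast as $s\to\infty$. The variance of the MRAR process stays at or above~$V$. So almost all of the variance in \eqref{variance} is due to rounding.
\end{exa}

\begin{rem}
By Theorems~\ref{thm:exist}\,(2) and~\ref{thm:var}\,(2), the planar model with $\kappa>0$ specifies a unique law, and yet all past innovations and dithers together do not determine the present value. This is the phenomenon of the example by \citet{tsirelson75}. Its connection with the disagreement of two copies under common noise is known from recursions on trees \citep{aldous05}.
\end{rem}

\begin{rem}
The effect can be avoided by rounding the two factors one after the other, that is, by $Y_v=\epsilon_v+\langle aY_{v-e_1}\rangle$ and $X_v=Y_v+\langle bX_{v-e_2}\rangle$. If this cascade is started from zero, \eqref{moments} gives $\e|X_v|\le\e|\epsilon_0|/(\delta_1\delta_2)$ for all $v$ and~$s$. The price is that $Y$ is not observed, and that the second rounding error passes through only one of the two factors.
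\end{rem}

\subsection{Method of Proof}
For $a,b$ near one, the level lines of the planar response are close to independent persistent random walks in the sense of \citet{kac74}. We borrow this picture from \citet{borodin19}, who obtain such walks in the stochastic six-vertex model at low density. In our model, the damping that pulls $D$ towards zero can only act by whole units, and each such action creates two new lines. Lines can also annihilate, but rarely do so. This resembles a branching annihilating random walk, for which survival has been proved in other settings by \citet{bramson85} and \citet{birkner23}. As usual for such systems, we pass to large blocks and use a contour argument from oriented percolation \citep{durrett84}.

The line picture is valid only while there are few lines. In addition, \eqref{model} is not monotone, so a crowded block cannot be compared with a sparse one. Lemma~\ref{lem:resample} overcomes this difficulty. From an arbitrary configuration, it produces two conditionally independent copies, each altered by one unit at one site. Their difference is sparse and follows the free recursion. If this difference spreads, the two copies cannot both become quiet.

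\section{Conclusions and Future Research}
\label{sec:concl}
The root condition governs the mean and the autocorrelations of an MRAR model, but it does not prevent the rounding noise from feeding itself. In the multiplicative model with $|a|,|b|$ near one, this noise dominates small innovations. It makes shocks last exponentially long in the period, and it destroys causality in the plane.

Our constants $\delta_0$ and $s_0$ are not explicit, so we make no claim about a specific period such as $s=12$ or $s=365$. Numerical values would be useful for applications. We also do not know whether a single critical curve separates the two phases, and we give no upper bound for $\tau$ outside the contractive phase. Finally, the self-sustained variance can be made arbitrarily large as $\delta\to0$, while \eqref{variance} bounds it by $1/(4\delta_1\delta_2)$ in the plane. Its true order remains to be found.

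\appendix\small

\section{Proofs of Theorems \ref{thm:exist} and \ref{thm:contract}}
\label{app:basic}

\subsection{Proof of Theorem \ref{thm:exist}}
(1) The rounding errors $R_v=X_v-\epsilon_v-Z_v(X)$ satisfy $|R_v|<1$. Run \eqref{model} on $Q$ with $X=0$ outside~$Q$. Then
\begin{equation}
\label{MA}
X_v=\sum_{i,j\ge0}a^ib^j\,(\epsilon+R)_{v-ie_1-je_2},
\end{equation}
where the terms outside $Q$ are omitted. So the variables $X_v$ are tight. Average the shifted laws of $(X,\epsilon,U)$ over growing intervals or squares in~$Q$, and take a subsequential weak limit. The limit is stationary. It inherits the required independence and the closed condition $0\le Z_v+U_v-(X_v-\epsilon_v)\le1$. The value~$1$ has probability zero, because $U_v$ is independent of~$Z_v$. Hence, \eqref{model} holds.

For any stationary solution, inverting the two autoregressive factors gives \eqref{MA} with all terms included. The variables $\epsilon_v+R_v$ have mean $\mu_\epsilon$ and variance $\sigma_\epsilon^2+m$. They are uncorrelated, since $u\not\ge v$ or $v\not\ge u$ whenever $u\ne v$. This yields the mean and \eqref{variance}, where the seasonal factor is $\sum_{k\in\bbz}(a^sb)^{|k|}$. It also yields
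\begin{equation}
\label{spectral}
\textstyle\V\big[\sum_v r_vX_v\big]\ \le\ (\sigma_\epsilon^2+\frac14)\,(\delta_1\delta_2)^{-2}\sum_v r_v^2
\end{equation}
for all finitely supported real weights~$r$.

(2) Put $\phi(x)=\exp(2\pi\mathrm{i}x)$ and $w(x)=(\sin\pi x)^2/(\pi x)^2$, with $w(0)=1$. Since $P(\langle z\rangle=k)=\max\{0,1-|k-z|\}$, Poisson summation gives
\begin{equation}
\label{poisson}
\e\,\phi\big(y\langle z\rangle\big)=\sum_{\xi\in y+\bbz}w(\xi)\,\phi(\xi z),\qquad \sum_{\xi\in y+\bbz}w(\xi)=1,
\end{equation}
a type of identity that is common in quantization theory \citep{widrow08}. By stationarity, it suffices to determine $\e\,\phi(\sum\theta_vX_v)$ for real weights $\theta$ with finite support in~$-Q$. Define an auxiliary random field $\xi$, which vanishes outside $-Q$, in the order of increasing $\ell^1$-norm $|v|$. Given the earlier values, $\xi_v$ is drawn with the probabilities $w(\cdot)$ from $y_v+\bbz$, where
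$$
y_v=\theta_v+a\,\xi_{v+e_1}+b\,\xi_{v+e_2}-ab\,\xi_{v+e_1+e_2}.
$$
Now eliminate the variables $X_v$ in the same order, using \eqref{model} and \eqref{poisson}. This is permitted because all sites $u$ that remain when $X_v$ is eliminated satisfy $u\not\ge v$. With $\varphi(x)=\e\,\phi(x\epsilon_0)$, we get for all large~$n$ that
\begin{equation}
\label{dual}
\textstyle\e\,\phi\big(\sum_v\theta_vX_v\big)=\e_\xi\Big[\prod_{|v|\le n}\varphi(\xi_v)\cdot\e_X\,\phi\big(\sum_u r^n_uX_u\big)\Big].
\end{equation}
Here, $r^n_u$ for $|u|>n$ is the part of $y_u$ that involves the $\xi_v$ with $|v|\le n$, and $r_u^n=0$ otherwise. So $\sum_u(r_u^n)^2\le9\sum_{n-1\le|v|\le n}\xi_v^2$.

We have $|\varphi(x)|\le1-2\kappa+2\kappa|\cos\pi x|\le1-\kappa\|x\|^2$. Thus, the product in \eqref{dual} tends to zero on the event $\sum\|y_v\|^2=\infty$. Moreover, the conditional probability of $|\xi_v|\ne\|y_v\|$ is at most $1-w(\|y_v\|)\le4\|y_v\|^2$. On the complementary event, the conditional Borel--Cantelli lemma therefore gives $\sum\xi_v^2<\infty$ almost surely, so $\sum_u(r^n_u)^2\to0$. By \eqref{spectral} and dominated convergence, \eqref{dual} equals
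$$
\textstyle\lim_{n\to\infty}\e_\xi\Big[\prod_{|v|\le n}\varphi(\xi_v)\cdot\phi\big(\mu\sum_ur^n_u\big)\Big].
$$
This expression does not depend on the solution. \qed

\subsection{Proof of Theorem \ref{thm:contract}}
Suppose that two paths use the same innovation and the same dither at~$v$. By \eqref{moments} and \eqref{difference}, their mean distances $\Delta_u=\e|X_u-X'_u|$ satisfy
\begin{equation}
\label{L1}
\Delta_v\ \le\ |a|\,\Delta_{v-e_1}+|b|\,\Delta_{v-e_2}+|ab|\,\Delta_{v-e_1-e_2}.
\end{equation}
Let $X$ be a stationary solution. Let $X^n$ use the same innovations and dithers on $Q-n(e_1+e_2)$, and let it vanish elsewhere. Then \eqref{L1} gives $\e|X_0-X_0^n|\le\varrho^{n}\,\e|X_0|$, so $X$ is causal. Next, \eqref{moments} implies $\e|X_0|\le\e|\epsilon_0|+\varrho\,\e|X_0|$ and $m\le\e|Z_0|\le\varrho\,\e|X_0|$, which proves the bound for~$m$.

Finally, apply \eqref{L1} to $D$ and the zero path. It bounds $\e|D_v|$ by the total weight of all walks from $0$ to $v$ whose steps $e_1$, $e_2$, $e_1+e_2$ have the weights $|a|$, $|b|$, $|ab|$. The walks with $k$ steps have total weight $\varrho^k$, and in the seasonal model, they end at a time not exceeding $k(s+1)$. Summation over $k$ completes the proof. \qed

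\section{Level Lines of the Free Recursion}
\label{app:lines}
In this appendix, the model is planar, $a,b>0$, and $\delta\le1/8$. The site $v=(i,j)$ is given the \emph{scaled coordinates} $(x,y)=(\delta_1i,\delta_2j)$, the \emph{level} $t(v)=x+y$, and the \emph{offset} $\omega(v)=x-y$. So horizontal edges have length~$\delta_1$, and vertical ones have length~$\delta_2$. The sites of $Q$ are processed in the order of their levels, with ties broken by~$i$.

\subsection{Approximation by a System of Lines}
For an integer field $D$ that vanishes outside~$Q$, put
$$
k_v=D_v-D_{v-e_1}-D_{v-e_2}+D_{v-e_1-e_2},\qquad d_v=D_{v-e_1-e_2}=\sum_{u\le v-e_1-e_2}k_u .
$$
The edge from $v$ to $v+e_1$ gets the \emph{charge} $D_v-D_{v-e_2}$, and the edge from $v$ to $v+e_2$ gets the charge $D_v-D_{v-e_1}$. If the horizontal and vertical edges into $v$ have the charges $h$ and~$g$, then those out of $v$ have the charges $h+k_v$ and $g+k_v$. Furthermore,
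$$
Z_v(D)=d_v+h+g-\zeta_v\qquad\text{with }\zeta_v=\delta_1h+\delta_2g+\delta_1\delta_2d_v .
$$
Hence, $\|Z_v(D)\|=\|\zeta_v\|$, and the free recursion reads $k_v=\langle-\zeta_v\rangle$.

A \emph{start} consists of a finite initial segment $H$ of the ordered set~$Q$, together with values of $D$ on~$H$. On $Q\setminus H$, the field is continued by the free recursion. The \emph{size} of the start is $\sum_{v\in H}|k_v|$. The start is \emph{live} if some edge from $H$ to $Q\setminus H$ has a non-zero charge.

With a start, we associate the following \emph{line system}. An edge from $H$ to $Q\setminus H$ with charge~$q$ initially carries $|q|$ lines of sign $\sgn(q)$. Lines move right or up and never disappear. At each site $v\in Q\setminus H$, two things may happen.
\begin{itemize}
\item Each entering line \emph{turns} with probability equal to the length of its incoming edge, using its own independent coins. A line that turns changes its direction and its sign.
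\item A \emph{birth} occurs if $W_v<\delta_1\delta_2|d_v|$, where the $W_v$ are independent and uniform on $[0,1)$. Then two new lines of sign $-\sgn(d_v)$ leave~$v$, one in each direction.
\end{itemize}
In the line system, $k_v$ is defined as the sign of the new pair (zero without a birth) minus the sum of the incoming signs of the turning lines. As before, $d_v=\sum_{u\le v-e_1-e_2}k_u$. Both outgoing sums of signs exceed the incoming ones by~$k_v$. So the signs on an edge add up to its charge.

Let $J(t)$ be the size of the start plus the number of turns and births up to level~$t$. Up to this level, we have $|d_v|\le J(t)$, and there are at most $2J(t)$ lines, which consist of at most $2J(t)$ straight segments. Consequently, there are at most $J(t)^2$ \emph{crossings}, that is, sites entered by lines from both directions.

We call a step \emph{regular} if nothing happens, or if a birth occurs at a site that no line enters, or if exactly one line turns, without a birth, at a site that is not a crossing. While all steps are regular, lines on a common edge have a common sign.

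\begin{lem}
\label{lem:couple}
Fix $T$ and $J_0$. The following holds as $\delta\to0$, uniformly over the starts of size at most~$J_0$. The mean $\e J(T)$ stays bounded. The free recursion and the line system can be coupled such that, with probability tending to one, all steps up to level $T$ are regular and give the same $k_v$ in both.
\end{lem}
\begin{proof}
Consider the levels from $t$ to $t+\theta\le T$, where $\delta\le\theta$. The turning probabilities of one line add up to at most $\theta+\delta$ in this range. A comparison of areas shows that the range contains at most $(T+1)(\theta+2\delta)/(\delta_1\delta_2)$ sites of~$Q$. Therefore,
$$
\e J(t+\theta)-\e J(t)\ \le\ (3T+7)\,\theta\;\e J(t+\theta).
$$
These means are finite, as there are only finitely many sites. The choice $\theta=1/(6T+14)$ gives $\e J(t+\theta)\le2\,\e J(t)$, and iteration proves the first claim.

Now fix $J^\ast$, and couple site by site for as long as the coupling has been successful and $J\le J^\ast$. The constants below depend only on $J^\ast$ and~$T$. For small~$\delta$, we have $|\zeta_v|\le1/2$. So the free recursion gives $k_v=-\sgn(\zeta_v)$ with probability $|\zeta_v|$, and $k_v=0$ otherwise. There are three cases.
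\begin{itemize}
\item If no line enters~$v$, the two laws agree, and the step is regular.
\item Suppose that $r\ge1$ lines of sign $q$ enter, all of them horizontally. In both systems, a regular step with $k_v=-q$ has probability $r\delta_1+O(\delta_1\delta)$, and nothing happens with probability $1-r\delta_1+O(\delta_1\delta)$. There are $O(1/\delta_1)$ such sites. The vertical case is analogous.
\item At each of the $O(1)$ crossings, nothing happens in either system with probability $1-O(\delta)$.
\end{itemize}
So the coupling fails with probability at most $\e J(T)/J^\ast+O(\delta)$. Let $\delta\to0$ and then $J^\ast\to\infty$.
\end{proof}

\subsection{Births and Spreading}
The constants $c_1,c_2,C_1,M$ below are absolute. In particular, they depend neither on $\delta_1,\delta_2$ nor on the start.

\begin{lem}
\label{lem:birth}
Suppose that, at some stage of the line system, a line is about to enter the unprocessed site~$v$. Condition on the past and on the future paths of all other existing lines. Then, with probability at least $c_1>0$, a birth occurs at an unprocessed site $u$ with $t(u)\le t(v)+5$ and $|\omega(u)-\omega(v)|\le7$.
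\end{lem}
\begin{proof}
By symmetry, let the line be horizontal. We use scaled coordinates relative to~$v$. Its path is of type~I if it does not turn while $x\le4$. It is of type~II if its first turn has $x\in[0,1]$, and if it does not turn again while $y\le4$. Both types have probabilities that are bounded below by an absolute positive constant. The same is true for the independent event that the square $[2,3]\times[1,2]$ contains a site $u^\ast$ with $W_{u^\ast}<\delta_1\delta_2$.

Condition on all the variables~$W$ as well, and fix such a site~$u^\ast$. Let $d^0$ be the value that $d_{u^\ast}$ would take without further births. It is constant on each of the two types. The two constants differ by one, since only type~II has a turn at a site $\le u^\ast-e_1-e_2$. So $d^0\ne0$ for at least one type. For that type, either a new birth occurs at a site $\le u^\ast-e_1-e_2$, or $d_{u^\ast}=d^0$ and a birth occurs at~$u^\ast$. Unprocessed sites $u\le u^\ast$ satisfy $x\le3$, $y\le2$ and $x+y\ge-\delta$, which implies the stated bounds.
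\end{proof}

A site $v$ is a \emph{restart site} of the line system if, after $v$ has been processed, there are exactly two lines and these leave $v$ in different directions.

\begin{lem}
\label{lem:restart}
The expected number of restart sites is at most~$C_1$.
\end{lem}
\begin{proof}
After a restart site, the vertical line goes straight for the length~$7$ with a probability that is bounded below. It cannot meet the other line during this stretch. Given this event, Lemma~\ref{lem:birth} for the other line yields a birth before the end of the stretch with probability at least~$c_1$. There is no restart site after a birth. So the number of restart sites has a geometric tail.
\end{proof}

For $L\ge1$, let $\ell_r=\lceil L/\delta_r\rceil$ for $r=1,2$. For $z\in\bbz^2$, define the \emph{block} $A_z$ and the \emph{activity} of a field~$X$ in it by
$$
A_z=\big\{(i,j): \lfloor i/\ell_1\rfloor=z_1,\ \lfloor j/\ell_2\rfloor=z_2\big\},\qquad
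\act_z(X)=\sum_{v\in A_z}\|Z_v(X)\| .
$$
The sites of $A_0$ have levels below $2L$. The activity is subadditive:
\begin{equation}
\label{subadd}
\act_z(X-X')\le\act_z(X)+\act_z(X').
\end{equation}

\begin{lem}
\label{lem:spread}
There is an integer $M\ge1$ such that $f_1=(M+1,M)$ and $f_2=(M,M+1)$ have the following property. For each $\lambda\ge1$, there is a function $\chi$ with $\chi(L)\to0$ as $L\to\infty$, such that for all $L$, all $J_0$, and $r=1,2$,
$$
\limsup_{\delta\to0}\ \sup\ P\big(\act_{f_r}(D)<2\lambda L^2\big)\ \le\ \chi(L).
$$
The supremum runs over the live starts of size at most $J_0$ whose sites have levels at most~$2L$.
\end{lem}
\begin{proof}
Steps 1 to 3 concern the line system. There, ``with high probability'' refers to $L\to\infty$, uniformly in the start and in $\delta\le1/8$.

\emph{Step 1: a single line.} For a line that is about to enter~$v$, define its \emph{position} as $\omega(v)\pm(1-\delta_1-\delta_2)/2$, with the plus sign for a horizontal line. For a horizontal line, the next increment of the position is $\delta_1$ with probability $1-\delta_1$, and $-(1-\delta_1)$ with probability~$\delta_1$. For a vertical line, it is $-\delta_2$ with probability $1-\delta_2$, and $1-\delta_2$ with probability~$\delta_2$. Let $p(t)$ be the position after all sites of level $\le t$ have been processed. Then $p$ is a martingale, and for $t<t'$,
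\begin{equation}
\label{mart}
|p(t')-p(t)|\le t'-t+2,\qquad \e\big[(p(t')-p(t))^2\ \big|\ \text{past up to }t\big]\le t'-t+1 .
\end{equation}

\emph{Step 2: steering.} Tag a line at level~$2L$. One exists because the start is live, and its position is at most $2L+1$ in absolute value. After every $30$ units of level, pass the tag to the line with the largest position among those within distance $100$ of the tagged line, including the tagged line itself. By \eqref{mart}, the tag moves by at most $132$ per period.

Consider a period that begins at level~$t$. By Lemma~\ref{lem:birth}, with conditional probability at least~$c_1$, there is a second line within distance $23$ of the tagged one at level $t+7$. The two lines then move independently. With a probability that is bounded below, the second line is horizontal and the tagged line is vertical throughout the levels from $t+8$ to $t+30$. In this case, the second line ends up ahead, by an amount between $42-6-23$ and $23+50$, so the tag jumps by at least~$1$. Jumps are never negative, and the tagged line itself has no drift. Thus, the conditional mean displacement of the tag per period is at least some $c_2>0$. The mirrored rule gives the opposite drift.

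Choose $M$ with $c_2(2M-1)/30\ge5$. Let $|\omega^\ast|\le2L$, and steer towards~$\omega^\ast$. By Azuma's inequality, the tag passes $\omega^\ast$ by level $(2M+1)L$ with high probability. At the end of the first period after which this has happened, the tagged line is within $132$ of~$\omega^\ast$. From then on, we follow this one line. For fixed $n\in\bbn$, Doob's inequality and \eqref{mart} show that, with high probability, it stays within $L/(20n)$ of $\omega^\ast$ up to level $(2M+3)L$.

\emph{Step 3: many births.} Put $t_0=(2M+2)L$, and let $\omega_0=L$ for $r=1$ and $\omega_0=-L$ for $r=2$. In scaled coordinates, $A_{f_r}$ is the square $\{|t-t_0|+|\omega-\omega_0|\le L\}$, up to a shift of its sides by at most $(M+2)\delta$. Let $S$ be the concentric square of half the side length. For large~$L$, the two lines born at any site of $S$ have a total length of at least $L/5$ within $A_{f_r}$.

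Apply Step~2 to each of the $n$ targets $\omega_0+kL/(5n)$, $0\le k<n$. With high probability, there are then $n$ lines that stay within $L/(20n)$ of these targets at all levels in $[t_0-L/5,\,t_0+L/5]$. Their mutual distances are at least $L/(10n)$. This range of levels contains at least $L/20$ disjoint windows of length~$7$. Let $Y_l$ be the minimum of $n$ and the number of births in $S$ during the $l$th window. If $n$ such lines are present at the beginning of the window and $L$ is large, then the $n$ regions in Lemma~\ref{lem:birth} are disjoint and lie in~$S$. So the conditional mean of $Y_l$ is at least $c_1n$. By Azuma's inequality, $\sum_lY_l\ge c_1nL/40$ with high probability.

Choose $n\ge1200\lambda/c_1$. Except on an event of probability at most some $\chi(L)\to0$, the lines then have a total length of at least $c_1nL^2/200\ge6\lambda L^2$ within~$A_{f_r}$.

\emph{Step 4: return to the free recursion.} Fix $L$, $J_0$ and $J^\ast$, and apply Lemma~\ref{lem:couple} with $T=(2M+4)L$. Suppose that the coupling succeeds, that $J(T)\le J^\ast$, and that $\delta$ is small. At a site that is not a crossing, the entering lines have a common sign, and $\delta|d_v|\le1/2$. So $\|Z_v(D)\|=|\zeta_v|$ is at least half the total length of the lines on the incoming edge. The crossings account for a length of at most $2(J^\ast)^3\delta\le1$. Outside the exceptional event of Step~3, we obtain $\act_{f_r}(D)\ge3\lambda L^2-1\ge2\lambda L^2$. Let $\delta\to0$ and then $J^\ast\to\infty$.
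\end{proof}

\section{Proofs of Theorems \ref{thm:shock} and \ref{thm:var}}
\label{app:main}
Fix $\lambda\ge1$ and put $K=\lambda L^2$. The block $A_z$ is \emph{active} for a field $X$ if $\act_z(X)\ge K$. The \emph{bond} from $z$ to $z+f_r$, $r=1,2$, is \emph{bad} if $A_z$ is active and $A_{z+f_r}$ is not. The signs of $a$ and $b$ are now arbitrary.

\subsection{A Resampling Argument}
\begin{lem}
\label{lem:resample}
For each $\beta_0>0$, there are $L$ and $\delta_0$, where $L$ can be taken arbitrarily large, such that the following holds for $\delta\le\delta_0$. If $X$ follows the planar free recursion on~$Q$, with arbitrary fixed integer values outside~$Q$, then each of the two bonds from $0$ is bad with probability at most~$\beta_0$.
\end{lem}
\begin{proof}
Multiplying $X_{(i,j)}$ by $\sgn(a)^i\sgn(b)^j$ preserves all activities. In law, it replaces $a,b$ by $|a|,|b|$. So we may assume that $a,b>0$. Let $E$ be the set of fields for which the bond from $0$ to $f_r$ is bad, and put $\eta=1/L$.

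\emph{Two copies.} Take independent uniform variables $U'_v$ and independent Bernoulli$(\eta)$ variables $I'_v$. Generate a field $X'$ with the same outside values as~$X$, in the order of Appendix~\ref{app:lines}. At~$v$, it uses the dither $U'_v$ if $v\in A_0$, $I'_v=1$, and $X'$ has agreed with $X$ so far. Otherwise, it uses~$U_v$. Given the past, the dither used is always uniform, so $X'$ has the law of~$X$. Construct $X''$ in the same way from an independent copy $(U'',I'')$ of $(U',I')$. Given~$U$, the fields $X'$ and $X''$ are i.i.d., and Jensen's inequality yields
\begin{equation}
\label{replica}
P(X\in E)^2\ \le\ P(X'\in E,\ X''\in E).
\end{equation}
Let $v'$ and $v''$ be the first sites at which $X'$ and $X''$, respectively, differ from~$X$. If they exist, they lie in $A_0$, and the differences there are $\pm1$.

\emph{The copies split off.} If $X'$ has agreed with $X$ before $v\in A_0$, then $v'=v$ has the conditional probability $2\eta\widetilde{Z_v}(1-\widetilde{Z_v})\ge\eta\|Z_v\|$. So the indicator of agreement, multiplied by $\exp(\eta\sum\|Z_u\|)$ with the sum over the processed sites of $A_0$, is a supermartingale. Hence,
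$$
P(X'\in E\text{ and $v'$ does not exist})\le e^{-\eta K},
$$
and the same bound holds for~$X''$.

\emph{The second split rarely cancels the first.} By Remark~\ref{rem:diff}, given the past up to~$v'$, the field $D'=X'-X$ is a shock response, up to its sign and a shift by~$v'$. Call $v$ a restart site of $D'$ if, after $v$ has been processed, the two edges out of $v$ have charges of modulus one, and all other edges from processed to unprocessed sites have charge zero. The site $v'$ is one of them. Let $N'$ be the number of restart sites in~$A_0$. If the coupling of Lemma~\ref{lem:couple} succeeds, these are restart sites of the line system. Moreover, $I''$ is independent of~$D'$, and $v''$ must satisfy $I''_{v''}=1$. So Lemma~\ref{lem:restart} gives
$$
P(\text{$v''$ is a restart site of }D')\ \le\ \e\min\{1,\eta N'\}\ \le\ \eta C_1+o(1)\qquad(\delta\to0).
$$
This includes the event $v'=v''$. The same bound holds with the two copies interchanged.

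\emph{The difference spreads.} Outside the events bounded so far, suppose that $X',X''\in E$ and, say, that $v'$ precedes~$v''$. Then $X'-X''$ equals $D'$ before $v''$, and it differs from $D'$ by one at~$v''$. As $v''$ is not a restart site of~$D'$, the values of $X'-X''$ up to $v''$ form a live start. Its size exceeds that of the corresponding start of $D'$ by at most one. By Lemma~\ref{lem:couple}, this size is tight as $\delta\to0$. Given the past up to~$v''$, the field $X'-X''$ continues by the free recursion. But $X',X''\in E$ and \eqref{subadd} force $\act_{f_r}(X'-X'')<2K$. We apply Lemma~\ref{lem:spread} conditionally on this past, and then let $J_0\to\infty$. Together with \eqref{replica}, this gives
$$
\limsup_{\delta\to0}\ \sup\ P(X\in E)^2\ \le\ 2e^{-\lambda L}+2C_1/L+\chi(L),
$$
where the supremum runs over all outside values. The right side tends to zero as $L\to\infty$.
\end{proof}

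\subsection{Persistence of Activity}
We regard a seasonal path as a planar field by setting $X_{(i,j)}:=X_{i+sj}$. This identification is compatible with the definition of~$Z_v$, so activities are defined for both models. Put $z_n=f_1+n(f_1+f_2)$.

\begin{prop}
\label{prop:persist}
For $\lambda\ge1$ and $\gamma\in(0,1)$, there are $L$ and $\delta_0$ such that, for $\delta\le\delta_0$, the shock response satisfies
$$
P\big(\act_{z_n}(D)\ge K\big)\ \ge\ 1-\gamma .
$$
In the planar model, this holds for all $n\ge0$. In the seasonal model, it holds for $0\le n\le e^{cs}$ and $s\ge s_0$, where $c>0$ and $s_0$ depend on $a,b,\lambda,\gamma$.
\end{prop}
\begin{proof}
Choose $\beta>0$ with $3\sqrt\beta\le1/2$ and $\sum_{k\ge1}2k\,3^k\beta^{k/2}\le\gamma/3$. Choose $L$ and $\delta_0$ by Lemma~\ref{lem:resample} for $\beta_0=\beta^{2(2M+3)^2}$. By Lemma~\ref{lem:spread} and the change of signs used above, we can also arrange that $A_{f_1}$ is active for the planar shock response with probability at least $1-\gamma/3$.

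\emph{Step 1: several bonds.} Let $Y$ follow the planar free recursion on a translate of~$Q$, with outside values that are independent of the dithers inside. For a finite set $B$ of bonds whose blocks lie in this translate, we claim that
\begin{equation}
\label{multi}
P(\text{all bonds in $B$ are bad for }Y)\ \le\ \beta^{|B|}.
\end{equation}
Select at least $|B|/\big(2(2M+3)^2\big)$ bonds whose initial points have mutual distances greater than $M+1$ in the maximum norm. Order them by the coordinate sums of these points. If $z'$ precedes~$z$, then $z'+(M+1,M+1)\not\ge z$, since otherwise their distance would be at most $M+1$. So the status of all earlier bonds is determined by the values of $Y$ outside the translate of $Q$ that begins at the lower left corner of~$A_z$. Conditionally on these values, Lemma~\ref{lem:resample} applies to the bond from~$z$. This proves \eqref{multi}.

\emph{Step 2: the planar model.} Let $n\ge1$. Identify $(k,l)\in\{0,\ldots,n\}^2$ with the block index $f_1+kf_1+lf_2$, so that the bonds become the edges of this grid. Suppose that $(0,0)$ is active and $(n,n)$ is not. Let $C$ be the connected component of active vertices that contains $(0,0)$, and let $C'$ be the component of the complement of $C$ that contains $(n,n)$. The edges between $C$ and $C'$ form a minimal cut. They are crossed by a self-avoiding path of the dual lattice, which runs from the left or upper side of the grid to its lower or right side. This \emph{contour} has active vertices on its right and inactive ones on its left. Hence, each of its steps to the east or to the south crosses a bad bond.

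Such a step decreases $l-k$ by one, and any other step increases it by one. Since $l-k$ is positive at the beginning and negative at the end, at least half of the steps go east or south. For the same reason, a contour with $N$ steps has at most $2N$ possible starting points. By \eqref{multi}, a contour exists with probability at most $\sum_N2N\,3^N\beta^{N/2}\le\gamma/3$. So the last block is active with probability at least $1-2\gamma/3$.

\emph{Step 3: local comparison of the two models.} Now let $D$ be the seasonal response, and keep $a,b,L$ fixed. By \eqref{MA}, $|D_v|\le1/(\delta_1\delta_2)$ for all~$v$. Consider a rectangle $G=(i_0,i_0+s]\times(j_0,j_0+h]$. Its sites, read row by row, correspond to consecutive times, which we assume to be positive. Let $Y$ follow the planar free recursion on $\{i>i_0,\ j>j_0\}$, with the dithers of $D$ in~$G$ and with fresh dithers elsewhere. As outside values, take $Y_{(i,j_0)}=D_{(i,j_0)}$ for $i_0\le i\le i_0+s$, and zero otherwise. These values belong to times before~$G$, so \eqref{multi} applies to~$Y$.

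The distances $\Delta_v=\e|D_v-Y_v|$ satisfy \eqref{L1} in~$G$. Choose $\rho\in(|a|,1)$ and $\Gamma\ge1$ with $|a|/\rho+(1+1/\rho)/\Gamma\le1$. Induction gives
\begin{equation}
\label{local}
\Delta_{(i,j)}\ \le\ (\delta_1\delta_2)^{-1}\,\rho^{\,i-i_0}\,\Gamma^{\,j-j_0}\qquad\text{in }G .
\end{equation}
Let $F\subset\{i\ge0,\ j\ge1\}$ have a diameter of at most $c_3s$, where $c_3<1/4$. Place $G$ such that $F$ begins in the row $j_0+1$ and in the column $i_0+\lfloor s/2\rfloor$. If $c_3$ is small and $s$ is large, \eqref{local} shows that $D=Y$ on $F$ except with probability $e^{-c_3s}$. Consequently,
\begin{equation}
\label{multis}
P(\text{all bonds in $B$ are bad for }D)\ \le\ \beta^{|B|}+e^{-c_3s}
\end{equation}
for every set $B$ of bonds of the grid in Step~2 whose blocks, together with their neighbouring sites, have a diameter of at most $c_3s$.

The induction for \eqref{local} also works with $i_0=-\lfloor s/2\rfloor$, $j_0=-1$, and the planar shock response in the role of~$Y$, because both fields equal one at the origin. So $A_{f_1}$ is active for $D$ with probability at least $1-\gamma/3-o(1)$ as $s\to\infty$.

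\emph{Step 4: the seasonal model.} Let $N_0=\lfloor c_4s\rfloor$. Take $c_4>0$ so small that $9^{N_0}\le e^{c_3s/2}$, and that, for large~$s$, \eqref{multis} covers the bonds crossed by any dual path with at most $2N_0$ steps. As in Step~2, a contour with at most $2N_0$ steps exists with probability at most $\gamma/3+o(1)$, uniformly in~$n$.

A longer contour can be cut into pieces with between $N_0$ and $2N_0$ steps. In one of these pieces, at least half of the steps go east or south. So a longer contour exists with probability at most
$$
(n+2)^2\sum_{N=N_0}^{2N_0}4\cdot3^N\big(\beta^{N/2}+e^{-c_3s}\big)\ \le\ (n+2)^2\,\big(8\cdot2^{-N_0}+6\,e^{-c_3s/2}\big).
$$
For small $c>0$, this tends to zero uniformly in $n\le e^{cs}$. The total probability of failure is at most $2\gamma/3+o(1)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shock}}
Apply Proposition~\ref{prop:persist} with $\lambda=1$. If a block is active, then $D$ is non-zero at a site in it or next to it. In the planar model, Fatou's lemma shows that infinitely many of the blocks $A_{z_n}$ are active with probability at least $1-\gamma$. In the seasonal model, take $n=\lfloor e^{cs}\rfloor$, and note that all sites in or next to $A_{z_n}$ correspond to times of at least $n+1$. \qed

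\subsection{Proof of Theorem \ref{thm:var}}
Apply Proposition~\ref{prop:persist} with $\gamma=1/2$ and $\lambda=\max\{1,512\,V\}$. Let $X$ be a stationary solution with $\kappa>0$. In the planar model, take any integer $N\ge1/\kappa$. In the seasonal model, take $N=\lfloor e^{cs}\rfloor$, with $c$ from the proposition. Then $N\ge1/\kappa$ holds if $s$ is large and $\kappa\ge e^{-cs/2}$, and $c/2$ is the constant of the theorem.

\emph{Variance.} Let $k$ attain the maximum in the definition of~$\kappa$. An \emph{exchange} at a site replaces the innovation $k$ by $k+1$ with probability $\kappa/P(\epsilon_0=k)$, and it replaces $k+1$ by $k$ with probability $\kappa/P(\epsilon_0=k+1)$. It preserves the law of the innovation and changes its value with probability~$2\kappa$. Perform exchanges successively at the lower left corners of the blocks $A_{n(f_1+f_2)}$, $0\le n<N$, and stop at the first change. The resulting innovations $\epsilon'$ have the same law as~$\epsilon$. A change occurs with probability $1-(1-2\kappa)^N\ge1/2$.

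Let $X'$ agree with $X$ outside~$Q$, and let it follow \eqref{model} on $Q$ with the inputs $(\epsilon',U)$. By the definition of a stationary solution, the inputs on $Q$ are independent of the values of $X$ outside~$Q$. So $X'$ has the law of~$X$. Given a change at the $n$th corner, $X'-X$ is a shifted shock response up to its sign, by Remark~\ref{rem:diff}. Seen from that corner, $A_{z_N}$ is the block $A_{z_{N-n}}$. Hence, Proposition~\ref{prop:persist}, \eqref{subadd} and \eqref{moments} give
$$
K/4\ \le\ \e\,\act_{z_N}(X'-X)\ \le\ 2\,\ell_1\ell_2\,\e\|Z_0(X)\|\ \le\ 4\,\ell_1\ell_2\,m .
$$
Since $\ell_r\le2L/\delta_r$, it follows that $m\ge\lambda\delta_1\delta_2/64$. In \eqref{variance}, we have $(1-a^2)(1-b^2)\le4\delta_1\delta_2$, and the seasonal factor is at least $1/2$ for large~$s$. Thus, $\V[X_0]\ge\lambda/512\ge V$. This proves (1) and the first claim in~(2).

\emph{Causality.} Suppose that a planar stationary solution with $\kappa>0$ is causal. Perform a single exchange at the origin, and define $X'$ as before. The causal function, applied to $(\epsilon',U)$, gives a field that solves \eqref{model} and agrees with $X$ outside~$Q$. So this field equals $X'$ almost surely.

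The vector of the values of $X$ in and next to a block can be approximated, up to an arbitrarily small probability of error, by a function of the inputs in a finite window. By stationarity, translates of the same window and function serve for all blocks. For large~$n$, the window of $A_{z_n}$ does not contain the origin. Therefore, $P\big(\act_{z_n}(X'-X)>0\big)\to0$. By Proposition~\ref{prop:persist}, however, this probability is at least $2\kappa\cdot\frac12$ for every~$n$. This contradiction completes the proof of~(2).

\emph{No innovations.} Take planar stationary solutions with Bernoulli$(1/n)$ innovations, $n\ge2$. By \eqref{MA}, they are bounded by $2/(\delta_1\delta_2)$, and by~(2), their variances are at least~$V$. As in the proof of Theorem~\ref{thm:exist}\,(1), a subsequential weak limit as $n\to\infty$ is a stationary solution with $\epsilon\equiv0$. It is bounded, its mean is zero, and its variance is at least~$V$. This proves~(3). \qed

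\end{document}
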